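# One Policy for Every Objective: Prioritizing Data Collection Without Choosing Weights or a Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data collection prioritization (DCP) spends a budget $B$ on questions so as to narrow the bounds on $m$ quantities under the worst answers. Its objective combines the $m$ widths through weights and a monotone norm, and the best questions depend on that choice. We ask what it costs to leave the choice open. We assume the vacuous credal set, bounded quantities, a finite menu, and no restriction on designs other than the budget. We show that one adaptive policy with budget $mB$ comes within a factor 8 of the best policy with budget $B$, for all weights and all monotone norms at once. No smaller multiple of $B$ guarantees any finite factor. For $2^{-m}\le\varepsilon\le 1/2$, the factor $1+\varepsilon$ costs $\Theta(m\log(1/\varepsilon))$ times the budget in the worst case. Static designs do much worse, even when compared only with other static designs. Budget $mB$ guarantees the factor $2\sqrt m$, no polynomial multiple of $B$ guarantees a smaller order, and a constant factor can require a multiple exponential in $m$. All bounds concern the cost of data, not running time.

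## 1 Introduction

A water utility has a leak in one of its $m$ districts. The size of the leak lies between 0 and 1, and nothing else is known. The utility can afford one observation. A gauge in district $i$ tells whether that district loses more than $1/2$. An acoustic survey tells which district has the leak, and says nothing about its size.

The manager of district $i$ wants gauge $i$. It confines that district's loss to an interval of length $1/2$, whereas the survey may leave an interval of length 1. The regulator adds up the lengths of all $m$ intervals and wants the survey, which always leaves a total of 1. Suppose the utility multiplies its budget by $m$ and gives every manager a gauge. If every gauge answers no, the total is $m/2$. Each quantity has received its own optimal design, and the regulator is still far worse off than with a single survey.

Here one more purchase ends the dispute. In general there are infinitely many ways to weigh the quantities, and the people who will use the data may not be known when the data are collected. *How much must one spend so that every objective is served nearly as well as if the original budget had been spent on it alone?*

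### 1.1 Why objectives do not decompose

Khalfin [9] defines DCP as the problem of choosing questions, within a budget, to minimize a weighted monotone norm of widths under the worst admissible answers. That paper lists the dependence on scales, weights, and norm among the limits of the approach. It also observes, after its pair identity, that all metrics share one answer, so that giving each metric its own worst answer overstates the objective.

This observation is the source of our problem. If each design left one known vector of widths, the union of the best designs for the $m$ separate metrics would be optimal for every monotone objective. Instead, a design leaves a set of possible vectors. The survey above guarantees nothing about any one district and a great deal about their sum. Different designs can control different sums, and exponentially many of these guarantees can be essentially unrelated.

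### 1.2 How many objectives are served at once

*Simultaneous optimization* seeks one solution that is good for a class of norms. Kumar and Kleinberg [11] and Goel and Meyerson [6] approximate all symmetric monotone norms in clustering by opening logarithmically more facilities. Gupta, Moondra, and Singh [7] study portfolios, which are small sets of solutions containing a good one for each norm. In these problems each solution has a single cost vector, known in advance. In experimental design, Kiefer's universal optimality [10] identifies special designs that are exactly optimal for a whole class of criteria.

*Approximation of convex sets* replaces many inequalities by a few, chosen in advance. Ben-Tal, El Housni, and Goyal [3], building on Bertsimas and Goyal [4], dominate a down-closed convex set in $\mathbb R^m_+$ by a simplex within a factor $O(\sqrt m)$. Barvinok [2] trades the number of vertices against the factor for symmetric bodies, and Badanidiyuru et al. [1] prove related bounds for sketches of valuations. In these results a polynomial size gives a factor near $\sqrt m$, and a constant factor takes exponential size.

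### 1.3 From objectives to inequalities

Running the optimal plan for a weighted sum of widths enforces one linear inequality on the vector of widths. Widths never grow, so the inequality then holds for good. Serving every objective amounts to satisfying all these inequalities approximately (Lemma 2).

A static design must choose its inequalities beforehand, and so it meets the limits of convex approximation just described. A policy can inspect the current widths before each choice. It has to bring one point close to a convex set, and never has to approximate the whole set. We show that $m$ inequalities are enough for this.

### 1.4 Contributions

Under the assumptions of Section 2.1, the paper makes three contributions.

(i) It determines the budget that a policy needs to serve every objective. The worst-case multiple of $B$ is exactly $m$ for every factor $\gamma\ge 8$ (Theorem 6). It is $\Theta(m\log(1/\varepsilon))$ for the factor $1+\varepsilon$ when $2^{-m}\le\varepsilon\le1/2$ (Theorems 7 and 8). These are the main results, and we know of no earlier counterpart. The methods of Section 1.2 give exponential multiples for these guarantees.

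(ii) It shows that static designs cannot do the same. The multiple $m$ guarantees the factor $2\sqrt m$, and this order is optimal for every polynomial multiple. For $5\le\gamma\le\sqrt m$, the logarithm of the required multiple lies between $\Omega(m/\gamma^2)$ and $O(m\log\gamma/\gamma^2)$ (Theorems 9 and 11). These orders are familiar from [1, 2, 3]. What we add is the reduction from DCP, the exact count $m$, and DCP instances that force the bounds.

(iii) It treats equal weights and symmetric norms. For each fixed factor $\gamma\ge16$, the required multiple is $\Theta(\log m)$ for policies and $m^{\Theta(1)}$ for static designs (Corollary 12).

Section 6 states what remains open.

## 2 The problem class

### 2.1 Worlds, questions, and objectives

We use the model of [9] under the vacuous credal set. An instance has a nonempty set $\Omega$ of admissible worlds, bounded quantities $f_1,\dots,f_m:\Omega\to\mathbb R$, and a finite menu of questions. Question $a$ has a cost $c_a\ge0$ and an arbitrary answer map $h_a$ on $\Omega$. We assume no convexity or linearity. The budget is the only restriction on which questions may be asked together.

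A *policy* $\pi$ chooses each question from the earlier answers, and eventually stops. It has budget $B>0$ if it spends at most $B$ in every world. A *design* is a policy that asks a fixed set of questions.

At any time, the metric $u_i$ is the *width* of $f_i$: its supremum minus its infimum over the worlds consistent with the answers so far. We write $u(\pi,\omega)\in\mathbb R^m_+$ for the vector of metrics when $\pi$ stops in world $\omega$. Our upper bounds use only that the metrics are finite and nonnegative, and do not increase when the set of consistent worlds shrinks.

An *objective* is a function $g(u)=\|w\odot u\|$. Here $w\ge0$, the product $\odot$ is componentwise, and the norm is nondecreasing in each component on $\mathbb R^m_+$. The value of a policy is

$$V_g(\pi)=\sup_{\omega\in\Omega}g(u(\pi,\omega)).$$

Let $\mathrm{OPT}(g)$ be the least value of a policy with budget $B$, and $\mathrm{OPT}_{\rm st}(g)$ the least value of a design with budget $B$. Both are attained. There are finitely many designs, and backward induction gives an optimal policy because the depth is bounded and each history offers finitely many actions. For a weighted sum $g(u)=w\cdot u$ we write $\mathrm{OPT}(w)$.

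**Definition 1 (Universality and its price).** Let $\gamma\ge1$. A *$\gamma$-universal policy* is a policy $\pi$ with $V_g(\pi)\le\gamma\,\mathrm{OPT}(g)$ for every objective $g$. A *$\gamma$-universal design* is a design $S$ with $V_g(S)\le\gamma\,\mathrm{OPT}_{\rm st}(g)$ for every objective $g$. The *price* $t_{\rm ad}(m,\gamma)$ is the infimum of the numbers $t$ such that every instance with $m$ metrics, for every $B$, has a $\gamma$-universal policy with budget $tB$. The price $t_{\rm st}(m,\gamma)$ is defined in the same way for designs.

A universal policy is never told the objective. It competes with policies that know the objective and are themselves adaptive. A universal design faces the weaker, static benchmark.

### 2.2 Enforcing inequalities

A *plan* is a policy with budget $B$. To *run* a plan, we follow it from its beginning, reusing the answers we already have and paying for the others. This costs at most $B$. Afterward we know at least what the plan would have learned alone, so our metrics are no larger than its metrics.

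Let $e_i$ be the $i$th unit vector. If $\mathrm{OPT}(e_i)=0$, we run one plan that makes $u_i=0$ and discard that metric. This is harmless, because in each upper bound below both the factor and the number of plans minus $m$ are nondecreasing in $m$. We rescale the remaining metrics so that $\mathrm{OPT}(e_i)=1$, which leaves the class of objectives unchanged. Define

$$P=\{w\in\mathbb R^m_+:\mathrm{OPT}(w)\le1\},\qquad N(u)=\max_{w\in P}w\cdot u. \tag{1}$$

The function $w\mapsto\mathrm{OPT}(w)$ is nondecreasing and positively homogeneous. It is also Lipschitz, because the metrics are bounded. Hence

$$P\text{ is compact and down-closed},\qquad \{e_1,\dots,e_m\}\subseteq P\subseteq[0,1]^m. \tag{2}$$

Down-closed means that $0\le w'\le w\in P$ implies $w'\in P$. The set $P$ need not be convex.

To *enforce* $w\in P$ is to run an optimal plan for $w$. From then on $w\cdot u\le1$, whatever the answers are.

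**Lemma 2 (One norm controls all objectives).** *If $u\ge0$ and $N(u)\le\gamma$, then $g(u)\le\gamma\,\mathrm{OPT}(g)$ for every objective $g$.*

*Proof.* Let $x^+$ be the componentwise positive part of $x$. The function $x\mapsto g(x^+)$ is sublinear on $\mathbb R^m$. A subgradient $v$ at $u$ therefore satisfies $v\cdot u=g(u)$ and $v\cdot x\le g(x^+)$ for all $x$. Taking $x=-e_i$ shows that $v\ge0$. Taking $x\ge0$ shows that $\mathrm{OPT}(v)\le\mathrm{OPT}(g)$. For every $r>\mathrm{OPT}(v)$ we have $v/r\in P$, so $g(u)=v\cdot u\le\gamma r$. □

Thus a rule that always reaches $N(u)\le\gamma$ within $t$ enforcements is a $\gamma$-universal policy with budget $tB$. The same reasoning applies with designs as plans and $\mathrm{OPT}_{\rm st}$ in place of $\mathrm{OPT}$. If the enforced vectors are then fixed in advance, the result is a $\gamma$-universal design.

**Proposition 3 (One budget per metric is necessary).** *For every finite $\gamma$, both $t_{\rm ad}(m,\gamma)$ and $t_{\rm st}(m,\gamma)$ are at least $m$.*

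*Proof.* Take $\Omega=[0,1]^m$ and $f_i(\omega)=h_i(\omega)=\omega_i$, with unit costs and $B=1$. Each metric alone has optimum 0. Its width stays 1 unless its own question is asked. □

### 2.3 A reference point

Our rules compare the current widths with a reference vector $x$ that satisfies every inequality. We use Nash's product-maximizing point [12], with a cap on its coordinates. The cap separates the metrics that can be handled one at a time from those that must be handled together.

**Lemma 4 (Capped reference point).** *Let $P$ satisfy (2) and let $\kappa>0$. There is $x\in(0,\kappa]^m$ with $N(x)\le1$ such that, for $D=\{i:x_i<\kappa\}$, the following hold.*

*(a) There are $\bar w\in\operatorname{conv}P$ and $\Theta\ge0$ such that the numbers $\theta_i=\Theta\bar w_ix_i$ lie in $[0,1]$, equal 1 on $D$, and sum to $\Theta$.*

*(b) There is $Q\subseteq P$ with $|Q|\le|D|$ such that every $u\ge0$ with $w\cdot u\le1$ for all $w\in Q$ satisfies $\sum_{i\in D}u_i/x_i\le m$.*

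*Proof.* Let $x$ maximize $\sum_i\log x_i$ subject to $N(x)\le1$ and $x_i\le\kappa$ for all $i$. A small positive multiple of the all-ones vector is strictly feasible. So a maximizer $x>0$ exists and satisfies the Karush–Kuhn–Tucker conditions

$$1/x_i=\Theta\bar w_i+\mu_i,\qquad \Theta\,(N(x)-1)=0.$$

Here $\Theta\ge0$, the vector $\mu\ge0$ vanishes on $D$, and $\bar w$ is a subgradient of $N$ at $x$. That is, $\bar w\in\operatorname{conv}P$ and $\bar w\cdot x=N(x)$. Then $\theta_i=1-\mu_ix_i$ and $\sum_i\theta_i=\Theta N(x)=\Theta$, which proves (a). In particular $\Theta\le m$.

For (b), write $\bar w$ as a convex combination of finitely many $w^j\in P$. The linear program

$$\min\Big\{\sum_j\lambda_j:\ \lambda\ge0,\ \ \sum_j\lambda_jw^j_i=1/x_i\text{ for all }i\in D\Big\}$$

has a feasible point of value $\Theta$. An optimal basic solution $\lambda$ has at most $|D|$ positive entries. Let $Q$ consist of the corresponding vectors. Then $\sum_{i\in D}u_i/x_i\le\sum_j\lambda_j\,w^j\cdot u\le\Theta\le m$. □

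### 2.4 Notation

Table 1 lists the symbols that recur below.

*Table 1: Notation.*

| Symbol | Meaning | Where |
|---|---|---|
| $u$, $g$ | current vector of widths; an objective | §2.1 |
| $\mathrm{OPT}$, $\mathrm{OPT}_{\rm st}$ | best adaptive and static values with budget $B$ | §2.1 |
| $t_{\rm ad}$, $t_{\rm st}$ | worst-case multiples of $B$ needed for universality | Def. 1 |
| $P$, $N$ | enforceable weight vectors; largest of their weighted sums | (1) |
| $x$, $\kappa$, $D$ | reference point; its cap; its uncapped indices | Lemma 4 |

## 3 Universal policies

### 3.1 A constant factor with one budget per metric

We first allow somewhat more than one enforcement per metric. For a set $I$ of indices, let $u_I$ be $u$ with the coordinates outside $I$ set to zero.

**Lemma 5 (Halving).** *For every set $I$ of indices and every $\alpha>0$, at most $(1+1/\alpha)|I|$ adaptively chosen enforcements give $N(u_I)\le\alpha+2$.*

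*Proof.* Let $P_I$ consist of the vectors in $P$ supported on $I$. It satisfies (2) in $\mathbb R^I$, and $N(u_I)=\max_{w\in P_I}w\cdot u$. Apply Lemma 4 to $P_I$ with $\kappa=2$. Since $e_i\in P_I$ forces $x_i\le1$, we have $D=I$. Enforce $Q$, and let $r_i$ be the value of $u_i/x_i$ at that moment. Then $\sum_{i\in I}r_i\le|I|$.

Call $i\in I$ *heavy* while $u_i>\alpha x_i$. As long as some $w\in P_I$ has $\sum_{i\text{ heavy}}w_iu_i>2$, enforce it. The sum over those same indices falls to at most 1, so one of their widths is at least halved. Charge the step to that index.

An index charged $k\ge1$ times was still heavy after $k-1$ halvings, so $r_i>\alpha2^{k-1}\ge\alpha k$. There are therefore at most $|I|/\alpha$ such steps. At the end, every $w\in P_I$ satisfies $w\cdot u\le\alpha\,w\cdot x+2\le\alpha+2$. □

Taking all indices and $\alpha=1$ already gives $t_{\rm ad}(m,3)\le2m$. To reach exactly $m$, we pay for the surplus in Lemma 5 with earlier steps that settle two metrics at a time.

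**Theorem 6 (The price of a constant factor).** *Every instance has an 8-universal policy with budget $mB$. Hence $t_{\rm ad}(m,\gamma)=m$ for every $\gamma\ge8$.*

*Proof.* Take $x$, $D$, $\bar w$, and $\theta$ from Lemma 4 with $\kappa=1/4$. Call $i$ *settled* if $u_i\le4x_i$, and *open* otherwise. A settled index stays settled. The policy has three phases.

*Phase 1.* While some $w\in P$ has $\sum_{i\text{ open}}w_ix_i\ge1/2$, enforce it. Afterward $w\cdot u\le1$, so the sum of $w_ix_i$ over the indices that are still open is less than $1/4$. The sum has thus dropped by more than $1/4$. Each of its terms is at most $1/4$, so at least two indices have become settled.

Let $H$ be the set of open indices when this phase ends, and put $F=m-|H|$. The phase has used at most $F/2$ enforcements.

The stopping condition passes to convex combinations, so $\sum_{i\in H}\bar w_ix_i\le1/2$. Hence $\sum_{i\in H}\theta_i\le\Theta/2$. The $\theta_i$ sum to $\Theta$, so the set $I=H\cap D$ satisfies

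$$|I|\le\sum_{i\in H}\theta_i\le\sum_{i\notin H}\theta_i\le F. \tag{3}$$

*Phase 2.* Enforce $e_i$ for each $i\in H\setminus D$. This gives $u_i\le1=4x_i$, so every index outside $I$ is now settled.

*Phase 3.* Apply Lemma 5 to $I$ with $\alpha=2$. This uses at most $3|I|/2$ enforcements and gives $N(u_I)\le4$.

By (3), the total number of enforcements is at most

$$\frac F2+(|H|-|I|)+\frac{3|I|}2=|H|+\frac{F+|I|}2\le m.$$

At the end $u\le4x+u_I$, so $N(u)\le4N(x)+N(u_I)\le8$. Lemma 2 gives universality, and Proposition 3 gives the matching lower bound. □

### 3.2 Approaching the optimum

Once the factor is constant, a simple rule improves it: always enforce the most violated inequality.

**Theorem 7 (High accuracy).** *For $0<\varepsilon\le1$, we have $t_{\rm ad}(m,1+\varepsilon)\le m\,(7+2\log_2(1/\varepsilon))$.*

*Proof.* Run the policy of Theorem 6, and let $u^0$ be the resulting vector. Put $\delta_s=N(u^s)-1$, so that $\delta_0\le7$. While $\delta_s>\varepsilon$, enforce a vector $w^s\in P$ that attains $N(u^s)$, and let $u^{s+1}$ be the result. We may assume $\delta_0>\varepsilon$. To count the steps, define a nondecreasing sequence of vectors by

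$$z^0=\frac{u^0}{\delta_0(1+\delta_0)},\qquad z^{s+1}=z^s+\frac{u^s-u^{s+1}}{\delta_s^2}.$$

Fix a step $s$, and put $\varphi_r=w^s\cdot u^r-1$ for $r\le s$. The $\varphi_r$ are nonincreasing, $\varphi_r\le\delta_r$, and $\varphi_s=\delta_s>0$. Therefore

$$w^s\cdot z^s=\frac{1+\varphi_0}{\delta_0(1+\delta_0)}+\sum_{r<s}\frac{\varphi_r-\varphi_{r+1}}{\delta_r^2}\le\frac1{\varphi_0}+\sum_{r<s}\Big(\frac1{\varphi_{r+1}}-\frac1{\varphi_r}\Big)=\frac1{\delta_s}.$$

Enforcing $w^s$ lowers $w^s\cdot u$ by at least $\delta_s$, so $w^s\cdot(z^{s+1}-z^s)\ge1/\delta_s$. Thus $w^s\cdot z^{s+1}\ge2\,w^s\cdot z^s>0$. Coordinates with $u^0_i=0$ stay zero, so each step at least doubles some coordinate of $z$ that was positive at the start.

On the other hand, at all times

$$z^s_i\le z^0_i+u^0_i/\varepsilon^2\le(1+56/\varepsilon^2)\,z^0_i.$$

There are therefore at most $m\log_2(57/\varepsilon^2)$ steps. Adding the first $m$ enforcements gives the bound. □

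The logarithm is necessary, and it multiplies $m$.

**Theorem 8 (Lower bound at high accuracy).** *For $0<\varepsilon\le1$,*

$$t_{\rm ad}(m,1+\varepsilon)\ge\frac m2\,\min\{\lfloor\log_6(1/\varepsilon)\rfloor,\ m-1\}.$$

*Consequently $t_{\rm ad}(m,1+\varepsilon)=\Theta(m\log(1/\varepsilon))$ for $2^{-m}\le\varepsilon\le1/2$, with absolute constants.*

*Proof.* Let $n$ be the minimum in the statement. By Proposition 3 we may assume $n\ge2$. For each sequence $\sigma=(\sigma_1,\dots,\sigma_n)$ of distinct indices, let $w^\sigma=\sum_l3^{-l}e_{\sigma_l}$. Put

$$C=\sum_{l=1}^n3^{-l}(n-l+1),\qquad b=C-3^{-n}/4.$$

Then $n/3\le b<n/2$. Since $2n\le2^n$,

$$C/b>1+3^{-n}/(2n)\ge1+6^{-n}\ge1+\varepsilon. \tag{4}$$

*The instance.* A world consists of $f\in\mathbb R^m_+$ and one report $\rho^\sigma\in[0,n]^m$ for each $\sigma$, subject to $f\le\rho^\sigma$ and $w^\sigma\cdot\rho^\sigma\le b$. The quantities are the coordinates of $f$. Question $\sigma$ costs 1 and reveals $\rho^\sigma$, and $B=1$. Asking $\sigma$ gives $u\le\rho^\sigma$, so $\mathrm{OPT}(w^\sigma)\le b$.

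*The answers.* An adversary keeps a vector $y$, initially $(n,\dots,n)$, and works in stages $j=1,\dots,n$. In stage $j$ it has fixed indices $i_1,\dots,i_{j-1}$, with $y_{i_l}=n-l+1$. Every other index is either *high*, with value $n-j+1$, or *low*, with value $n-j$. All $m-j+1$ of these are high when the stage begins.

When asked $\sigma$, the adversary first makes $\sigma_j$ low if $\sigma$ begins with $(i_1,\dots,i_{j-1})$. In either case it then answers $y$. When only one high index remains, that index becomes $i_j$ and the stage ends. Stage $j$ therefore takes at least $m-j$ questions.

These answers are legal. Let $p$ be the first position $l<j$ with $\sigma_l\ne i_l$, or $p=j$ if there is none. Then

- $y_{\sigma_l}=n-l+1$ for $l<p$,
- $y_{\sigma_p}\le n-p$, and
- $y_{\sigma_l}\le n-p+1$ for $l>p$.

Since $\sum_{k\ge1}k3^{-k}=3/4$,

$$w^\sigma\cdot y\le C-3^{-p}+\sum_{l>p}3^{-l}(l-p)\le C-3^{-p}/4\le b.$$

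*The widths.* Suppose a policy stops during some stage $j\le n$. Every report it has heard is at least the current $y$. So for each $i$, both $f=0$ and $f=y_ie_i$ extend to consistent worlds: set each unheard report equal to $f$, which is allowed because $n/3\le b$. Hence $u\ge y$.

Choose $\sigma$ to begin with $i_1,\dots,i_{j-1}$ followed by a high index. Then $y_{\sigma_l}\ge n-l+1$ for every $l$, so $w^\sigma\cdot u\ge C$. By (4), the policy is not $(1+\varepsilon)$-universal. A universal policy must therefore finish all $n$ stages, which takes at least $\sum_{j=1}^n(m-j)\ge nm/2$ questions.

The last claim follows from this bound, Proposition 3, and Theorem 7. □

## 4 Universal designs

In this section plans are designs, and $P$ is defined from $\mathrm{OPT}_{\rm st}$.

### 4.1 What a fixed design can guarantee

The dominating simplex of [3] is spanned by multiples of $e_1,\dots,e_m$ and of one more point of $\operatorname{conv}P$. Enforcing that point may take $m$ further plans. The cap in Lemma 4 removes this extra cost in part (a) below. Part (b) is a down-closed analogue of Barvinok's trade-off [2], with an elementary proof.

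**Theorem 9 (Static upper bounds).**

*(a) Every instance has a $2\sqrt m$-universal design with budget $mB$. Hence $t_{\rm st}(m,\gamma)=m$ for $\gamma\ge2\sqrt m$.*

*(b) For every integer $k\ge1$,*

$$t_{\rm st}\big(m,\,2+3\sqrt{m/k}\big)\le m+5^k\sum_{j\le k}\binom mj.$$

*In particular, $t_{\rm st}(m,\gamma)\le\gamma^{53m/\gamma^2}$ for $5\le\gamma\le\sqrt m$.*

*Proof.* (a) Apply Lemma 4 with $\kappa=1/\sqrt m$. Enforce $Q$, and enforce $e_i$ for every $i\notin D$. These are at most $m$ vectors, all fixed in advance. On $D$ we obtain $\sum_{i\in D}u_i\le\kappa m=\sqrt m$. Off $D$ we obtain $u_i\le1=\sqrt m\,x_i$. So every $w\in P$ satisfies $w\cdot u\le\sqrt m+\sqrt m\,w\cdot x\le2\sqrt m$.

(b) Apply Lemma 4 with $\kappa=2$ and enforce $Q$, so that $\sum_iu_i/x_i\le m$.

For each nonempty set $J$ of at most $k$ indices, let $P_J$ consist of the vectors in $P$ supported on $J$. Give $\mathbb R^J$ the norm whose unit ball is $\operatorname{conv}(P_J\cup-P_J)$. Enforce a maximal subset $Q_J\subseteq P_J$ whose pairwise distances exceed $1/2$. The balls of radius $1/4$ about its points are disjoint and lie in the ball of radius $5/4$, so $|Q_J|\le5^k$. Every $w\in P_J$ is within $1/2$ of a point of $Q_J$. Hence $N(u_J)\le1+N(u_J)/2$, that is, $N(u_J)\le2$.

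Put $\alpha=\sqrt{m/k}$. At most $m/\alpha$ indices have $u_i>\alpha x_i$, and they can be split into at most $m/(\alpha k)+1=\alpha+1$ such sets $J$. Therefore $N(u)\le\alpha+2(\alpha+1)$, as claimed.

For the last statement take $k=\lceil25m/\gamma^2\rceil\le m$. The factor is at most $2+3\gamma/5\le\gamma$. The number of plans is at most $2(5em/k)^k\le\gamma^{2k+1}\le\gamma^{53m/\gamma^2}$. □

### 4.2 What it cannot guarantee

The lower bounds need only very simple objectives. Each quantity is the indicator of an event, and each objective counts the undecided events in a group. These are the witness-world counts of [9].

**Lemma 10 (Nearly disjoint groups).** *Let $\mathcal F$ be a nonempty family of $s$-element subsets of $\{1,\dots,m\}$, where $s\ge1$. If any two of them share fewer than $s/\gamma$ elements, then $t_{\rm st}(m,\gamma)\ge|\mathcal F|$.*

*Proof.* The worlds are the pairs $(T,\beta)\in\mathcal F\times\{0,1\}$, and $f_i(T,\beta)=\beta\,\mathbf 1\{i\in T\}$. There is one unit-cost question for each $A\in\mathcal F$. It reveals $T$, and it also reveals $\beta$ if $T=A$. Let $B=1$ and $g_A(u)=\sum_{i\in A}u_i$.

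After question $A$, the value of $g_A$ is 0 if $T=A$, and $|A\cap T|$ otherwise. So $\mathrm{OPT}_{\rm st}(g_A)<s/\gamma$. A design that omits $A$ cannot separate $(A,0)$ from $(A,1)$, and has value $s$. A $\gamma$-universal design therefore asks every question. □

**Theorem 11 (Static lower bounds).**

*(a) For every integer $c\ge1$ and all sufficiently large $m$, we have $t_{\rm st}(m,\gamma)>m^c$ whenever $1\le\gamma<\sqrt m/(4c)$.*

*(b) For all $m\ge2$ and $\gamma\ge1$, we have $t_{\rm st}(m,\gamma)\ge\exp(m/(54\gamma^2))$.*

*Proof.* (a) We use the polynomial construction of Kautz and Singleton [8]. Choose a prime $q$ with $\sqrt m/2\le q\le\sqrt m$, and identify $\mathbb F_q^2$ with a set of indices. The graphs of the polynomials of degree at most $2c$ have $q$ points each. Any two share at most $2c<q/\gamma$ points. For large $m$ there are $q^{2c+1}>m^c$ of them, and Lemma 10 applies.

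(b) We use the greedy Gilbert–Varshamov argument. Let $q=\lceil2\gamma\rceil\le3\gamma$. If $q>m$, the claimed bound is below 2 and Proposition 3 applies. Otherwise put $s=\lfloor m/q\rfloor\ge m/(2q)$.

A uniformly random word in $\{1,\dots,q\}^s$ agrees with a given word in at least $2s/q$ places with probability at most $e^{-s/(3q)}$, by Chernoff's bound. Greedy selection therefore gives at least $e^{s/(3q)}\ge e^{m/(54\gamma^2)}$ words, any two of which agree in fewer than $2s/q\le s/\gamma$ places. Apply Lemma 10 to their graphs, which are $s$-element subsets of a set of size $sq\le m$. □

**Linear and binary questions.** Up to a factor $m+1$, Lemma 10 also holds for scalar linear questions on a polytope. Let a world be a pair $(\lambda,\beta)$, where $\lambda$ is a probability vector on $\mathcal F$ and $0\le\beta\le\lambda$. Put $f_i=\sum_{T\ni i}\beta_T$. Offer the unit-cost questions $p_i=\sum_{T\ni i}\lambda_T$ for each $i$ and $\beta_A$ for each $A$, and let $B=m+1$.

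Omitting $\beta_A$ still leaves $g_A=s$, in the worlds with $\lambda_A=1$. Now suppose that $p_1,\dots,p_m$ and $\beta_A$ are known, and let $\lambda^*$ come from a consistent world with the least $\lambda_A$. For $i\in A$, every consistent world has $0\le f_i-\beta_A\le p_i-\lambda^*_A$. Hence

$$g_A(u)\le\sum_{i\in A}(p_i-\lambda_A^*)=\sum_{T\ne A}\lambda^*_T\,|A\cap T|<s/\gamma.$$

A $\gamma$-universal design thus costs at least $|\mathcal F|/(m+1)$ times $B$. The same argument applies to the integer points of this polytope, where every question has a yes-or-no answer.

## 5 Symmetric norms

Sometimes the metrics share a scale and deserve equal weights, so that only the norm is in dispute. Call an objective *symmetric* if it has unit weights and its norm is invariant under permutations of the coordinates. The $\ell_p$ norms are examples.

Let $\mathrm{top}_k(u)$ be the sum of the $k$ largest entries of $u$. Reducing symmetric norms to logarithmically many of these sums is standard [5, 6]. When each solution has one known cost vector, this reduction gives a logarithmic price with no adaptivity. In DCP the logarithmic price holds for policies and fails for designs. A nearly polynomial lower bound for the related question of portfolio size appears in [7].

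**Corollary 12 (Symmetric objectives).** *Restrict Definition 1 to symmetric objectives, and let $L=\lfloor\log_2m\rfloor+1$. Every instance has a 16-universal policy with budget $LB$. For each fixed $\gamma\ge16$, as $m\to\infty$, the price is $\Theta(\log m)$ for policies and $m^{\Theta(1)}$ for designs. The implied constants may depend on $\gamma$.*

*Proof.* *Upper bounds.* Treat the $L$ numbers $\mathrm{top}_{2^j}(u)$, for $0\le j<L$, as the metrics. They are finite and nonnegative, and do not increase with information. For weighted sums of them, Theorem 6 gives a policy with factor $\gamma_0=8$ and budget $LB$. Theorem 9(b), with $k=L$, gives a design with factor $\gamma_0=5$ and budget $(L+10^L)B=m^{O(1)}B$.

Let $g$ be symmetric, let $u$ be a final vector of widths, and take $v$ as in the proof of Lemma 2. Put $\psi(x)=v^\downarrow\cdot x^\downarrow$, where the arrow denotes decreasing rearrangement. By symmetry $\psi\le g$ on $\mathbb R^m_+$, and by the rearrangement inequality $\psi(u)\ge g(u)$.

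The function $\psi$ is a nonnegative combination of the functions $\mathrm{top}_k$. Rounding each $k$ down to a power of two gives a weighted sum $\psi'$ of the new metrics, with $\psi'\le\psi\le2\psi'$. Therefore

$$g(u)\le2\psi'(u)\le2\gamma_0\,\mathrm{OPT}(\psi')\le2\gamma_0\,\mathrm{OPT}(g),$$

with $\mathrm{OPT}_{\rm st}$ in place of $\mathrm{OPT}$ for the design.

*Lower bounds.* Let $R=\lceil4\gamma\rceil+1$ and $n=\lfloor\log_{R^2}(m/2)\rfloor$. Start from an instance with $n$ quantities whose widths $u_j$ are at most 1. Replace $f_j$ by $R^{2j}$ copies of $R^{-j}f_j$, and add constant quantities until there are $m$. Let $\tilde u$ be the new vector of widths.

The copies of $f_l$ contribute at most $R^l$ to $\mathrm{top}_{R^{2j}}(\tilde u)$ if $l<j$, and at most $R^{2j-l}$ if $l>j$. Hence

$$u_j\le R^{-j}\,\mathrm{top}_{R^{2j}}(\tilde u)\le u_j+\frac2{R-1}\le u_j+\frac1{2\gamma}.$$

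Summing over $j$ in a nonempty set $A$ gives a symmetric objective that lies between $g_A(u)$ and $g_A(u)+|A|/(2\gamma)$.

Apply this to the instance of Proposition 3, with $A=\{j\}$. The optimum is at most $1/(2\gamma)$, while omitting question $j$ leaves at least 1. A $\gamma$-universal policy therefore asks all $n=\Omega(\log m)$ questions.

Next apply it to the instance in the proof of Theorem 11(b), with $n$ metrics and factor $2\gamma$. For $A\in\mathcal F$ the optimum is below $s/\gamma$, while omitting question $A$ leaves at least $s$. For large $m$, a $\gamma$-universal design therefore asks at least $\exp(n/(216\gamma^2))=m^{\Omega(1)}$ questions. □

## 6 Limitations

The results bound the cost of data. Our policies call optimal plans and optimize over $P$, and we give no efficient way to do either. Even a single objective is hard to approximate at a fixed budget [9].

The upper bounds need widths that never grow. They do not cover the scenario credal sets of [9], under which an answer can widen an interval.

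The lower bounds are worst cases over instances. Those of Theorems 8 and 11 use large menus. Some largeness is unavoidable, because asking the whole menu is optimal for every objective.

Three quantitative questions remain open. We do not know the smallest factor that budget $mB$ guarantees, only that it is at most 8. We do not know the adaptive price when $\log(1/\varepsilon)$ is much larger than $m$. Finally, our bounds on $\log t_{\rm st}(m,\gamma)$ differ by a factor of order $\log\gamma$.

## References

[1] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden. Sketching valuation functions. *Proceedings of SODA*, 2012.

[2] A. Barvinok. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014. arXiv:1206.3993.

[3] A. Ben-Tal, O. El Housni, and V. Goyal. A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Mathematical Programming* 182, 2020. arXiv:1801.06751.

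[4] D. Bertsimas and V. Goyal. On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming* 134, 2012.

[5] D. Chakrabarty and C. Swamy. Approximation algorithms for minimum norm and ordered optimization problems. *Proceedings of STOC*, 2019.

[6] A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica* 44, 2006.

[7] S. Gupta, J. Moondra, and M. Singh. Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

[8] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10, 1964.

[9] M. L. Khalfin. Data collection prioritization: Choosing observations to contract credal sets. Preprint, October 2026.

[10] J. Kiefer. Construction and optimality of generalized Youden designs. In *A Survey of Statistical Design and Linear Models*, North-Holland, 1975.

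[11] A. Kumar and J. Kleinberg. Fairness measures for resource allocation. *SIAM Journal on Computing* 36, 2006.

[12] J. F. Nash. The bargaining problem. *Econometrica* 18, 1950.
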